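\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\fL}{\mathfrak{L}}
\newcommand{\fF}{\mathfrak{F}}
\DeclareMathOperator{\inte}{int}

\begin{document}

\title{\Large\bf Exact Availability Thresholds for Robust Safety of Nonlinear Cyber-Physical Systems under Repeated Controller Takeovers}
\author{Claude}
\date{Autonomous unpublished manuscript}
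\maketitle

\begin{abstract}
A cyber resilient architecture limits each takeover of a controller to $N$ epochs and then gives the legitimate controller at least $M$ epochs. We determine the availability $\rho=M/(N+M)$ needed to keep a Lipschitz control-affine plant in a compact set with some positive robustness margin. We allow every deterministic design in which a trusted guard at the actuator sees the controller's messages and nothing else. Safety is achievable if and only if $\rho>1/(\kappa+1)$, where $\kappa$ counts the copies of the attack-free plant that one common input can robustly keep safe. The condition is necessary at every epoch length and sufficient for short epochs. Linear plants that are not asymptotically stable need $\rho>1/2$, but nonlinear plants attain each of the thresholds $1/2,1/3,\ldots,0$. For a fully actuated frictionless mechanical plant with constant mass and polynomial potential, started below the energy barrier of the safe set, the threshold is $1/2$ if there is a decoupled harmonic mode and $0$ otherwise. For a generic potential it is $0$ even with one arbitrarily weak actuator. Without a guard, a plant that needs control can be protected in the short-epoch limit exactly when $\rho>1/2$ and the attack-free plant can be protected with inputs scaled by $2\rho-1$.
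\end{abstract}

\section{Introduction}\label{sec:intro}

An adversary who compromises the software of a cyber-physical system (CPS) can command its actuators. Cyber resilient architectures (CRAs) such as BFT++ \cite{bft} and YOLO \cite{yolo} accept that this will happen. They evict the adversary quickly, and rely on the inertia of the plant in the meantime.

Niu, Al Maruf, Clark, Mertoguno, and Poovendran \cite{niu} placed these architectures and the simplex architecture \cite{sha} in one timing model, in order to compare them on a common baseline. They gave sufficient conditions for the safety of a nonlinear plant. When such conditions fail, however, the designer does not learn whether the fault lies with the certificate, the controller, or the architecture. A common baseline calls for the answer to a more basic question: for what fraction of the time must the controller be honest?

The natural guess is one half. An adversary who is in command half of the time can imitate the honest controller of a plant in a different state, and nothing downstream can tell which of the two is real. We show that this guess is correct for linear plants that are not asymptotically stable, and can be wrong by an arbitrarily large factor for nonlinear ones. Safety does not require identifying the true state. It is enough to find one input that protects every candidate. A common input cannot affect the difference between two copies of a linear plant, but it can affect the difference between two copies of a nonlinear plant.

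To obtain limits that do not depend on an implementation, we allow an arbitrary trusted device, called a \emph{guard}, between the controller and the actuator. The guard has no sensor and is not told when the controller is corrupted. We consider deterministic designs and strict safety (budget $B=0$ in \cite{niu}) with a positive, possibly small, robustness margin. Our contributions are as follows.
\begin{itemize}
\item We associate with each Lipschitz control-affine plant, compact safe set, and initial set a \emph{multiplicity} $\kappa\in\{0,1,\ldots,\infty\}$, defined without reference to attacks. A safe design exists for some epoch length if and only if the availability exceeds $1/(\kappa+1)$ (Theorem~\ref{thm:main}).
\item We characterize safety without a guard, which is the setting of \cite{niu}, in the limit of short epochs and for plants that need control. Availability $\rho$ then amounts to scaling the actuators by $2\rho-1$, and a static policy suffices (Theorem~\ref{thm:direct}).
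\item We compute $\kappa$ for frictionless mechanical plants with constant mass and polynomial potential, under an energy condition and an actuation condition. It is $1$ if the plant has a decoupled harmonic mode and $\infty$ otherwise (Theorem~\ref{thm:mech}). With a single actuator, $\kappa=\infty$ for a generic potential that meets the energy condition (Corollary~\ref{cor:generic}).
\item We give, for each $n\geq2$, an exponentially unstable plant whose threshold is exactly $1/n$.
\end{itemize}

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:model} states the problem. Section~\ref{sec:framework} defines the multiplicity. Section~\ref{sec:analysis} proves the theorems, Section~\ref{sec:cases} applies them to three plants, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}

Safety under restarts has been certified by reachability analysis \cite{abdi}, invariant sets \cite{romagnoli}, and barrier certificates \cite{niu,maruf}. These conditions are sufficient, and do not rule out other designs when they fail.

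In secure estimation, the state of a linear plant cannot be reconstructed once half of the sensors are attacked \cite{fawzi}. Closest to our work, Tan, Ong, Tabuada, and Ames \cite{tan} showed that a linear plant may remain safe beyond the limit of unique reconstruction, if a barrier constraint can be enforced for all plausible states. Safety filters for nonlinear plants under sensor attacks appear in \cite{tan2}. The idea of protecting all plausible states is taken from this line of work. There the attacked set of sensors is fixed. Here the corruption moves in time, so the adversary can keep creating new candidates, and we ask exactly when any safe design exists.

Our converse is an indistinguishability argument of the kind used for Byzantine agreement \cite{flm}. Our guard uses list decoding, which is well established for arbitrarily varying channels \cite{hughes} and for learning from mostly corrupted data \cite{csv}. Steering a compact set into its interior with finitely many inputs is a device from \cite{nair}.

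Controlling many systems with one input is the subject of ensemble control. Lie algebraic methods are applied to it in \cite{abs}, and Agrachev and Sarychev \cite{as} proved that finitely many copies of a generic driftless system are simultaneously controllable. Stochastic cooling of particle beams \cite{meer} is a physical precedent. Lloyd and Braunstein \cite{lloyd} observed that the quadratic Hamiltonians and one nonlinear Hamiltonian generate all polynomials, and Cuneo and Eckmann \cite{cuneo} studied the bracket condition for one copy of a polynomial network. In Lemma~\ref{lem:lie} the quadratic Hamiltonians are not given and must be extracted from the drift.

\section{System Model and Problem Formulation}\label{sec:model}

We write $[k]=\{1,\ldots,k\}$. The distance between two $k$-tuples of points of $\R^n$ is the largest Euclidean distance between corresponding entries. The closed ball of radius $r$ about a point or tuple $z$ is $B_r(z)$.

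The plant is
\begin{equation}\label{eq:plant}
\dot x_t=f(x_t)+g(x_t)u_t+w_t,\qquad u_t\in\cU,
\end{equation}
where $x_t\in\R^n$, the maps $f$ and $g$ are Lipschitz, and $w$ is a measurable disturbance. The set $\cU\subset\R^m$ is a compact box with nonempty interior. Absorbing its center into $f$, we take $\cU=-\cU$. The safe set $\cC$ is compact, and the initial set $\cX_0\subset\inte\cC$ is compact and nonempty.

Only the values of $f$ and $g$ on $\cC$ matter, so in estimates we take them bounded and globally Lipschitz. Let $V=1+\sup|f+gu|$, and let $\Lambda$ be a Lipschitz constant of $f+gu$ valid for all $u\in\cU$. The undisturbed solution from $x$ under input $v$ is $\varphi_t(x,v)$. On tuples, $\varphi_t$ acts entrywise with the same input.

Time is divided into epochs of length $\delta$, each \emph{normal} or \emph{corrupted}. An \emph{attack} is a maximal run of corrupted epochs. As in \cite[Thm.~1]{niu}, epochs spent on restoration or reboot count as corrupted. The architecture guarantees that every attack lasts at most $N\geq0$ epochs and, as in \cite{maruf}, that consecutive attacks are separated by at least $M\geq1$ normal epochs. The first attack may start at time $0$. The \emph{availability} is
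\[
\rho=\frac{M}{N+M}.
\]
The case $N=0$ describes a controller that is always trusted, such as the safety controller of the simplex architecture.

A \emph{design} consists of a message set, a controller, and a guard, all deterministic. One message is sent at the start of each epoch. In a normal epoch the controller chooses it, as an arbitrary function of all state samples, statuses, and messages so far. In a corrupted epoch the adversary chooses any message. The guard maps the messages received so far to an input in $\cU$, which is held for the epoch. A design is \emph{direct} if the messages are inputs and the guard applies them unchanged.

An \emph{execution} is a choice of $x_0\in\cX_0$, statuses, messages, and disturbance that obeys these rules. A \emph{finite execution} is its restriction to finitely many initial epochs.

\begin{definition}[Safety with Margin $\eta$]
Let $0<\eta\leq1$. A design is safe with margin $\eta$ if $B_\eta(x_t)\subseteq\cC$ for all $t\geq0$ in every execution with $|w_t|\leq\eta$.
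\end{definition}

\begin{problem}\label{prob}
Given the plant, $\cC$, and $\cX_0$, find all pairs $(N,M)$ for which some design is safe with a positive margin for some $\delta>0$, and construct such a design.
\end{problem}

\section{A Framework Based on Copies of the Plant}\label{sec:framework}

This section defines the multiplicity and collects the properties that the analysis will use.

\subsection{Return Sets and Multiplicity}

For a tuple $z=(z_1,\ldots,z_k)$ and a map $\sigma:[k]\to[k]$, let $z_\sigma=(z_{\sigma(1)},\ldots,z_{\sigma(k)})$. The map need not be injective, so it may delete some entries and duplicate others.

\begin{definition}[Multiplicity]\label{def:mult}
A compact set $\cK\subseteq\cC^k$ is a \emph{$k$-fold return set} if the following hold.
\begin{enumerate}
\item[(R1)] $\cX_0^k\subseteq\cK$.
\item[(R2)] $z_\sigma\in\cK$ for all $z\in\cK$ and $\sigma:[k]\to[k]$.
\item[(R3)] For each $z\in\cK$ there are $T>0$ and a piecewise constant $v:[0,T]\to\cU$ with $\varphi_t(z,v)\in(\inte\cC)^k$ on $[0,T]$ and $\varphi_T(z,v)\in\inte\cK$.
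\end{enumerate}
The \emph{multiplicity} $\kappa$ is the supremum of the $k$ for which a $k$-fold return set exists, and is $0$ if there is none.
\end{definition}

Projections are open maps, so dropping the last entry turns a $k$-fold return set into a $(k-1)$-fold one. Hence a $k$-fold return set exists exactly when $k\leq\kappa$.

\subsection{Basic Properties}

\begin{lemma}\label{lem:library}
For every $k$-fold return set $\cK$ there are $r>0$ and a finite library of pairs $(v,T)$, with $T>0$ and $v$ piecewise constant, such that every tuple $y$ within distance $r$ of $\cK$ has a pair satisfying
\begin{equation}\label{eq:library}
\begin{aligned}
&B_r(\varphi_t(y,v))\subseteq\cC^k\quad\text{for } 0\leq t\leq T,\\
&B_r(\varphi_T(y,v))\subseteq\cK.
\end{aligned}
\end{equation}
\end{lemma}
\begin{proof}
By continuity, the pair that (R3) assigns to $z$ satisfies \eqref{eq:library}, with some positive radius, for all $y$ in an open neighborhood of $z$. Finitely many of these neighborhoods cover $\cK$. Their union contains all tuples within some positive distance of $\cK$. Let $r$ be the least of this distance and the finitely many radii.
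\end{proof}

\begin{lemma}\label{lem:track}
For every $T>0$ there is a constant $c_T$ such that, if $x$ solves \eqref{eq:plant} with $|w_t|\leq\eta$ and $v$ is any measurable $\cU$-valued input, then for $t\leq T$,
\[
|x_t-\varphi_t(y,v)|\leq c_T\Big(|x_0-y|+\eta+\sup_{s\leq T}\Big|\int_0^s(u-v)\Big|\Big).
\]
\end{lemma}
\begin{proof}
Let $y_t=\varphi_t(y,v)$. Then $|x_t-y_t|$ is at most
\[
|x_0-y|+\eta t+\Lambda\!\int_0^t\!|x_s-y_s|\,ds+\Big|\!\int_0^t\! g(y_s)(u_s-v_s)\,ds\Big|.
\]
The function $s\mapsto g(y_s)$ is bounded and Lipschitz, uniformly in $y$ and $v$. Integrate the last term by parts and apply Gr\"onwall's inequality.
\end{proof}

\begin{lemma}\label{lem:basic}
(a) A return set remains one if $f$ is replaced by a Lipschitz map $\tilde f$ with $\sup_{\cC}|\tilde f-f|$ small enough.

(b) Suppose a continuous function $\psi:(\R^n)^k\to\R$ has no local maximum and is nondecreasing along every trajectory $\varphi_t(z,v)$ in $\cC^k$. Then $\kappa<k$.
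\end{lemma}
\begin{proof}
For (a), treat $\tilde f-f$ as a disturbance up to the first exit from $\cC$. By Lemma~\ref{lem:track}, the library trajectories move by less than $r$. By \eqref{eq:library} there is no exit, and (R3) persists. For (b), let $z$ maximize $\psi$ on a $k$-fold return set. Then (R3) leads to an interior maximizer, which is a local maximum.
\end{proof}

\section{Analysis of the Framework}\label{sec:analysis}

We first solve Problem~\ref{prob} in terms of $\kappa$. We then treat direct designs, and finally compute or bound $\kappa$ for several classes of plants.

\subsection{The Availability Threshold}

Availability $\rho$ leaves the adversary enough time to maintain $\lfloor1/\rho\rfloor$ competing accounts of the state, including the true one. It can also abandon an account and split another in two, which is the reason for (R2). The next theorem shows that this describes its power exactly.

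\begin{theorem}\label{thm:main}
For the plant \eqref{eq:plant} and any $N\geq0$, $M\geq1$, the following are equivalent.
\begin{enumerate}
\item[(i)] For some $\delta>0$ and $\eta>0$, some design is safe with margin $\eta$.
\item[(ii)] There is $\eta>0$ such that, for every sufficiently small $\delta$, a design whose controller simply sends the current state is safe with margin $\eta$.
\item[(iii)] $\rho>1/(\kappa+1)$, where $1/\infty=0$.
\end{enumerate}
\end{theorem}

\begin{algorithm}[t]
\caption{Guard for availability $\rho$, with $k=\lfloor1/\rho\rfloor$}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $r$ and the library of a $k$-fold return set
\State Set $\beta=V(N+M)\delta$ and $S=\cX_0$.
\State Apply input $0$ for $N+M$ epochs.
\Loop
\State Collect the messages of the last $N+M$ epochs.
\While{a ball of radius $\beta$ holds at least $M$ of them}
\State Record its center and remove the messages in it.
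\EndWhile
\State Keep the new centers within distance $r$ of $S$.
\State Repeat some of them to form a $k$-tuple $y$.
\State Choose a pair $(v,T)$ satisfying \eqref{eq:library} for $y$.
\State Apply $v(0),v(\delta),\ldots$ for $\lceil T/\delta\rceil$ epochs.
\State Let $S$ be the set of entries of $\varphi_T(y,v)$.
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{proof}
Let $k=\lfloor1/\rho\rfloor=1+\lfloor N/M\rfloor$. Condition (iii) says that $k\leq\kappa$, that is, a $k$-fold return set exists. Clearly (ii) implies (i).

\emph{Step 1: (iii) implies (ii).} Let $\cK$ be a $k$-fold return set, and use the guard of Algorithm~\ref{alg}. Take $\delta$ so small that $2\beta\leq r/2$. We show by induction that at each time $t$ when the loop starts,
\begin{equation}\label{eq:inv}
\operatorname{dist}(x_t,S)\leq r/2\quad\text{and}\quad S^k\subseteq\cK.
\end{equation}
During the first $N+M$ epochs the state stays within $\beta$ of $x_0$, and $B_r(x_0)\subseteq\cC$ by (R1) and \eqref{eq:library}. This gives \eqref{eq:inv} at the first pass, and clearance $r/2$ until then.

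Assume \eqref{eq:inv} at time $t$. Any $N+M$ consecutive epochs include at least $M$ normal ones, since they either meet at most one attack or contain the whole gap between two. So at least $M$ of the collected messages, counted with multiplicity, lie in $B_\beta(x_t)$. The inner loop cannot stop before removing one of them. Hence some recorded center is within $2\beta$ of $x_t$. That center is within $r$ of $S$ and is kept.

Each center removes at least $M$ messages, so there are at most $k$ centers and $y$ is well defined. Since $S^k\subseteq\cK$, the tuple $y$ is within $r$ of $\cK$, and the pair $(v,T)$ exists.

Let $y_i$ be an entry within $2\beta$ of $x_t$. The library is finite and its inputs are piecewise constant, so sampling changes the running integral of $v$ by $O(\delta)$. By Lemma~\ref{lem:track},
\[
|x_{t+s}-\varphi_{\min(s,T)}(y_i,v)|\leq c(\delta+\eta)
\]
for $0\leq s\leq\delta\lceil T/\delta\rceil$, where $c$ does not depend on $t$, $\delta$, or $\eta$. Fix $\eta\leq\min(1,r/2,r/(4c))$ and let $\delta\leq r/(4c)$. By \eqref{eq:library}, the state has clearance $r/2\geq\eta$ during this pass. It ends within $r/2$ of the new set $S$, and $S^k\subseteq\cK$ by (R2). This restores \eqref{eq:inv}.

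\emph{Step 2: (i) implies (iii).} Fix a design that is safe with margin $\eta$, and consider only executions with $|w_t|\leq\eta$. Let
\begin{equation}\label{eq:r0}
r_0=\frac{\eta\delta}{1+\Lambda\delta}.
\end{equation}
With the input fixed, a disturbance acting for one epoch can displace the undisturbed end state by any vector $e$ with $|e|\leq r_0$. Indeed, adding $se/\delta$ to the undisturbed path at time $s\in[0,\delta]$ requires a disturbance of size at most $|e|/\delta+\Lambda|e|$.

Divide time into \emph{rounds} of $k$ \emph{slots}, each slot having $M$ epochs. An attack may last $k-1$ slots, because $(k-1)M\leq N$. A \emph{bundle} is a list of $k$ finite executions, lasting the same number of rounds, such that
\begin{itemize}
\item all have the same sequence of messages;
\item in each, the status is constant on every slot;
\item execution $j$ is normal in slot $j$ of the last round.
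\end{itemize}
A bundle of zero rounds is just a list of $k$ initial states. The guard applies the same inputs in all executions of a bundle. Let $Z$ be the set of tuples of final states of bundles, and let $\cK$ be the closure of $\{z_\sigma:z\in Z,\ \sigma:[k]\to[k]\}$. Then $\cK\subseteq\cC^k$ is compact and satisfies (R1) and (R2).

Let $T=kM\delta$. We claim that for all $z\in Z$ and $\sigma$ there is a piecewise constant input $v$ with
\begin{equation}\label{eq:claim}
\begin{aligned}
&B_\eta(\varphi_t(z_\sigma,v))\subseteq\cC^k\quad\text{for }0\leq t\leq T,\\
&B_{r_0}(\varphi_T(z_\sigma,v))\subseteq\cK.
\end{aligned}
\end{equation}
The claim is unaffected by permuting the entries of $z_\sigma$. We may therefore assume that $\sigma(i)=i$ for every $i$ in the range of $\sigma$.

Take a bundle ending at $z$. Define a new execution $j$ by extending the old execution $\sigma(j)$ for one undisturbed round. In this round it is normal in slot $j$, and also in slot $\sigma(j)$ if $\sigma(j)<j$. It is corrupted in all other slots. These statuses are admissible. The execution was normal in slot $\sigma(j)$ of the previous round, if there was one, and it is normal in slot $\min(j,\sigma(j))$ of this round. So no attack exceeds $k-1$ slots, and attacks are separated by whole slots.

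It remains to choose the messages. The executions that are normal in slot $i$ are $i$ itself and those $j>i$ with $\sigma(j)=i$. If such a $j$ exists, then $\sigma(i)=i$. In that case all these executions extend the old execution $i$, and all are corrupted in the earlier slots of the round. Proceeding epoch by epoch, they therefore have identical histories throughout slot $i$, and the controller prescribes the same message in each. Let the adversary send this message in the other executions.

The result is a bundle. If $v$ is the guard's input during the new round, the states during that round are $\varphi_t(z_\sigma,v)$. Safety gives the first line of \eqref{eq:claim}. Now change the disturbance in the last epoch, independently in each execution. This changes no message, because the last one has already been sent. We again obtain a bundle, and by \eqref{eq:r0} its final tuple can be any point of $B_{r_0}(\varphi_T(z_\sigma,v))$. This proves the claim.

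Finally, let $\bar z\in\cK$, and choose $z_\sigma$ at distance less than $e^{-\Lambda T}\min(\eta,r_0)$ from it. The input in \eqref{eq:claim} keeps $\bar z$ in $(\inte\cC)^k$ and steers it into $\inte\cK$. So (R3) holds.
\end{proof}

We call $1/(\kappa+1)$ the \emph{threshold} of the plant. Two consequences bear on the comparison of architectures. First, whether a safe design exists depends on $(N,M)$ only through $\lfloor N/M\rfloor$. Second, the cases $N=0$ and $0<N<M$ are equivalent. With a guard and short epochs, any CRA with $\rho>1/2$ thus protects every plant that a permanently trusted controller can protect.

\subsection{Direct Designs}

Without a guard, the controller has to undo the adversary's inputs physically. The next theorem gives the exact cost. Its hypothesis says that the plant is not robustly safe when left alone.

\begin{theorem}\label{thm:direct}
Suppose there is no $1$-fold return set when $\cU$ is replaced by $\{0\}$. Let $\theta=2\rho-1$. The following are equivalent.
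\begin{enumerate}
\item[(i)] There is $\eta>0$ such that direct designs that are safe with margin $\eta$ exist for arbitrarily small $\delta$.
\item[(ii)] There is $\eta>0$ such that, for every sufficiently small $\delta$, a direct design with a static policy $\mu:\R^n\to\cU$ is safe with margin $\eta$.
\item[(iii)] $\rho>1/2$, and there is a $1$-fold return set when $\cU$ is replaced by $\theta\cU$.
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly (ii) implies (i).

\emph{Step 1: (i) implies (iii).} Let $N'=\min(N,M)$ and $\theta'=(M-N')/(M+N')=\max(\theta,0)$. Consider rounds of $M$ normal epochs followed by $N'$ corrupted ones, in which the adversary applies the negative of the mean of the $M$ normal inputs. The mean input $v$ over a round lies in $\theta'\cU$. Let $Z$ be the set of states reached after whole numbers of such rounds with $|w_t|\leq\eta$, including $\cX_0$.

Extend an execution ending at $z\in Z$ by an undisturbed round, of length $T=(M+N')\delta$. Both its end state $z^+$ and $\varphi_T(z,v)$ equal $z+T(f(z)+g(z)v)+O(\delta^2)$, uniformly in $z$ and in the design. Changing the disturbance in the last epoch shows that $B_{r_0}(z^+)\subseteq Z$, with $r_0$ as in \eqref{eq:r0}.

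Since $r_0$ has order $\delta$, for small $\delta$ we obtain $B_{r_0/2}(\varphi_T(z,v))\subseteq Z$. For small $\delta$ we also have $VT\leq\eta/2$, so $B_{\eta/2}(\varphi_t(z,v))\subseteq\cC$ on $[0,T]$. As at the end of the previous proof, the closure of $Z$ is a return set for $\theta'\cU$. The hypothesis forces $\theta'>0$, which gives (iii).

\emph{Step 2: (iii) gives a controller with memory.} Apply Lemma~\ref{lem:library} with input set $\theta\cU$. Starting at time $0$, select a library pair $(v,T)$ for the current state, use the samples of $v$ as reference inputs $v_j$ for the next $\lceil T/\delta\rceil$ epochs, and repeat. Let $u_j$ be the input actually applied in epoch $j$, and put $e_j=\delta\sum_{i<j}(u_i-v_i)$. Let $\|\cdot\|$ be the norm whose unit ball is $\cU$. In a normal epoch apply
\[
u_j=v_j-\min\big(1-\theta,\|e_j\|/\delta\big)\,e_j/\|e_j\|\in\cU,
\]
with $u_j=v_j$ if $e_j=0$.

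A corrupted epoch increases $\|e_j\|$ by at most $(1+\theta)\delta$. A normal epoch decreases it by $(1-\theta)\delta$ or brings it to zero. Since $(1+\theta)N=(1-\theta)M$, the error vanishes before each attack, and $\|e_j\|\leq2N\delta$ throughout. By Lemma~\ref{lem:track}, for all small $\eta$ and $\delta$ the state stays within $r/2$ of each library trajectory. The selection can therefore be repeated forever, and the design is safe with a margin $\eta$ independent of $\delta$.

\emph{Step 3: removing the memory.} The \emph{clock} of a finite execution is the number of normal epochs that must still pass before a new attack may begin. It is $0$ initially and $M$ after a corrupted epoch. For each state $x$ that ends a finite execution of the design in Step~2 with $|w_t|\leq\eta$, fix one such execution with the least clock, and call this clock $\tau(x)$. Let $\mu(x)$ be the controller's input if the next epoch of that execution is normal. Set $\mu=0$ elsewhere.

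A normal epoch from $x$ under $\mu$ extends the fixed execution. It therefore has margin $\eta$ and ends at a state $x'$ with $\tau(x')\leq\max(\tau(x)-1,0)$. If $\tau(x)=0$, any whole attack from $x$ also extends the fixed execution, so it has margin $\eta$ and ends with $\tau\leq M$. Since $\tau=0$ on $\cX_0$, induction shows that under $\mu$ every attack starts at a state with $\tau=0$. This proves (ii).
\end{proof}

\subsection{Bounds on the Multiplicity}

The first part of the next proposition explains why linear plants need an honest majority.

\begin{proposition}\label{prop:upper}
(a) Suppose there are a nonzero linear map $\ell:\R^n\to\mathbb{C}$ and a number $\lambda$ with $\operatorname{Re}\lambda\geq0$ such that $\ell(f(x)+g(x)u)-\lambda\ell(x)$ is independent of $x\in\cC$ for each $u$. Then $\kappa\leq1$. This holds for every linear plant whose system matrix is not Hurwitz.

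(b) Suppose $f$ and $g$ are $C^1$, $\operatorname{div}(f+gu)\geq\gamma>0$ on $\cC$ for all $u\in\cU$, and $\cX_0$ has positive volume. Then $\kappa<\infty$.
\end{proposition}
\begin{proof}
(a) Under a common input, $\ell(z_1-z_2)$ is multiplied by $e^{\lambda t}$. Apply Lemma~\ref{lem:basic}(b) to $\psi=|\ell(z_1-z_2)|$. For a linear plant, take $\ell$ to be a left eigenvector.

(b) Suppose $\kappa=\infty$, and take a dense sequence in $\cX_0$. Concatenating library inputs gives, for each $k$, an input that keeps the first $k$ points in $\cC$ forever. A subsequence of these inputs converges weak-$*$ to a $\cU$-valued input $v$, so their running integrals converge locally uniformly. By Lemma~\ref{lem:track}, $\varphi_t(\cX_0,v)\subseteq\cC$ for all $t$. But this set has volume at least $e^{\gamma t}\operatorname{vol}(\cX_0)$.
\end{proof}

For lower bounds we use the \emph{$j$-fold copy} of a vector field $F$, namely $(F(z_1),\ldots,F(z_j))$. A family of vector fields is \emph{bracket generating} at a point if its members and their iterated Lie brackets span the tangent space there.

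\begin{proposition}\label{prop:strong}
Let $n\geq2$, let $\inte\cC$ be connected, and let $g$ be smooth. Suppose that for each $j\leq k$, the $j$-fold copies of the columns of $g$ are bracket generating at every tuple of distinct points. Then for every Lipschitz $f$, the plant with input set $s\cU$ has $\kappa\geq k$ for all large $s$.
\end{proposition}
\begin{proof}
Choose a compact set $Q\subset\inte\cC$ with $\cX_0\subset\inte Q$. The $j$-tuples of distinct points of $\inte\cC$ form a connected manifold. By the Chow--Rashevskii theorem, applied to the distinct entries of a tuple, $Q^k$ is a return set for the plant with zero drift. By Lemma~\ref{lem:basic}(a), it is one for the drift $f/s$ when $s$ is large. Rescaling time gives drift $f$ and input set $s\cU$.
\end{proof}

For $m\geq2$, this bracket condition is generic in the Whitney $C^l$ topology for large $l$ \cite[Thm.~1]{as}. Proposition~\ref{prop:strong} allows any instability, but it needs strong actuators whose effect depends on the state. We next treat weak actuators with constant $g$, where all the nonlinearity is in the drift.

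\subsection{A Dichotomy for Mechanical Plants}

Let $x=(q,p)\in\R^d\times\R^d$ and
\begin{equation}\label{eq:mech}
\dot q=p,\qquad\dot p=-\nabla P(q)+\sum_{i=1}^m u_ib_i,
\end{equation}
with energy $H=|p|^2/2+P(q)$. Any constant mass matrix reduces to this form by a linear change of coordinates. We use the Poisson bracket $\{F,G\}=\nabla_qF\cdot\nabla_pG-\nabla_pF\cdot\nabla_qG$. For polynomial $P$, let $\fL$ be the Lie algebra generated by $1$, $H$, and the functions $b_i\cdot q$.

\begin{assumption}\label{as:energy}
$\max_{\cX_0}H<\min_{\partial\cC}H$.
\end{assumption}
\begin{assumption}\label{as:act}
$P$ is a polynomial and $q_1,\ldots,q_d\in\fL$.
\end{assumption}

The condition on $\fL$ holds whenever the $b_i$ span $\R^d$. It can also hold with one actuator, as we show below. We say that $P$ has a \emph{harmonic mode} if there are $\xi\neq0$ and real numbers $\omega,\omega_0$ with
\[
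\xi\cdot\nabla P(q)=\omega\,\xi\cdot q+\omega_0\quad\text{for all }q.
\]
Equivalently, there is an orthogonal splitting $q=(y,z)$, with $\dim y\geq1$, such that $P=P'(y)+P''(z)$ and $\deg P'\leq2$. To obtain $\xi$ from such a splitting, take an eigenvector of the Hessian of $P'$.

\begin{lemma}\label{lem:lie}
Let Assumption~\ref{as:act} hold, and suppose $P$ has no harmonic mode. Then there is an orthogonal splitting $q=(q^1,\ldots,q^s)$ such that $P=\sum_\nu P^\nu(q^\nu)$ and, for each $\nu$, $\fL$ contains every polynomial in $(q^\nu,p^\nu)$.
\end{lemma}
\begin{proof}
Since $\{q_a,H\}=p_a$, the algebra $\fL$ contains all affine functions, and is thus closed under partial differentiation. Let $\fF$ consist of its elements that depend only on $q$. For $F,G\in\fF$,
\begin{equation}\label{eq:gamma}
\Gamma(F,G):=\nabla F\cdot\nabla G=\{G,\{F,H\}\}\in\fF.
\end{equation}
Let $J$ be the space of symmetric matrices $A$ with $q^\top Aq\in\fF$. By \eqref{eq:gamma}, $J$ is closed under $(A,A')\mapsto AA'+A'A$. It therefore contains the positive powers of each of its elements, and so also their spectral projections for nonzero eigenvalues.

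Suppose $\Pi\in J$ is an orthogonal projection, and write $q=(y,z)$ with $y$ in its range. Then $y\cdot p_y=\{|y|^2/2,H\}\in\fL$. Bracketing with this function multiplies each monomial by its \emph{weight}, defined as its degree in $y$ minus its degree in $p_y$. Hence $\fL$ contains the part of each weight of each of its elements. In particular:
\begin{enumerate}
\item[(G)] $\fF$ contains the $y$-homogeneous parts of its elements, and the $y$-homogeneous parts of $P$ of positive degree. Also $|p_y|^2\in\fL$.
\end{enumerate}

\emph{Step 1: $J$ contains the identity.} Let $\Pi\in J$ be a projection of largest rank, possibly zero. For $A\in J$, the projection onto the range of $\Pi+A^2$ lies in $J$, so the range of $A$ lies in that of $\Pi$. Thus no quadratic form in $\fF$ involves $z$.

Suppose $F\in\fF$ is homogeneous of degree $j$ in $y$ and has degree $l\geq1$ in $z$, with $j+l\geq2$. A suitable derivative of order $j+l-2$ has degree two, and its quadratic part involves $z$. This is impossible. By (G), it follows that $P=P'(y)+P''(z)$. Applying the same observation to the $z$-derivatives of $H$ gives $\deg P''\leq2$. There is no harmonic mode, so $z$ is absent and $\Pi=I$. In particular $P\in\fF$.

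\emph{Step 2: $I$ is a sum of rank-one projections in $J$.} Write $I$ as a sum of as many mutually orthogonal nonzero projections in $J$ as possible, and call their ranges \emph{cells}. Property (G) applies to every cell and every sum of cells. Suppose $y$ is the coordinate vector of a cell of dimension at least two, and let $z$ collect all other coordinates. By maximality, every quadratic form in $\fF$ that depends only on $y$ is a multiple of $|y|^2$. We deduce that $\fF$ has no nonzero element of the following four types, where bidegrees refer to $(y,z)$.
\begin{itemize}
\item \emph{A product $F=(\xi\cdot y)(\zeta\cdot z)$.} The part of $\Gamma(F,F)$ of degree two in $y$ is $|\zeta|^2(\xi\cdot y)^2$, which is not a multiple of $|y|^2$.
\item \emph{Bidegree $(2,1)$.} The $z$-derivatives of $F$ are multiples of $|y|^2$, so $F=|y|^2(\zeta\cdot z)$. A $y$-derivative is of the first type.
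\item \emph{Bidegree $(1,2)$.} The part of $\Gamma(F,F)$ of degree two in $y$ is $|\nabla_zF|^2\neq0$, of bidegree $(2,2)$. Some $z$-derivative of it is of the second type.
\item \emph{Bidegree $(3,0)$.} Here $\partial F/\partial y_a=c_a|y|^2$. Equality of mixed derivatives gives $c_ay_b=c_by_a$ for $a\neq b$, so every $c_a$ is zero.
\end{itemize}
If $P$ had a monomial of degree at least three involving $y$, then (G) and differentiation would produce one of the last three types. By the first type, $P$ has no bilinear term joining $y$ to a one-dimensional cell. So the cells of dimension at least two together carry a decoupled summand of $P$ of degree at most two. This would give a harmonic mode. Hence all cells are one-dimensional.

\emph{Step 3: generating all polynomials.} Use the cells as orthonormal coordinates. By (G), $\fF$ contains every monomial of each of its elements, and by differentiation every divisor of such a monomial. Join two indices if they occur in a common monomial of $P$. The connected components, which we call \emph{blocks}, give the splitting $P=\sum_\nu P^\nu(q^\nu)$. Fix a block. For distinct indices $a,b,c$,
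\begin{align*}
\Gamma(q_aq_b,q_bq_c)&=q_aq_c,\\
\Gamma(q_aq_bq_c,q_aq_b)&=q_a^2q_c+q_b^2q_c,\\
\Gamma(q_a^2q_c,q_aq_c)&=q_a^3+2q_aq_c^2,\\
\Gamma(q_a^j,q_a^3)&=3j\,q_a^{j+1}.
\end{align*}
By Step~2, the first identity, and connectedness, $\fF$ contains $q_aq_b$ for all $a,b$ in the block. Bracketing with the functions $p_a^2\in\fL$ gives all $q_ap_b$ and then all $p_ap_b$. So $\fL$ contains every quadratic form in $(q^\nu,p^\nu)$.

Since there is no harmonic mode, $\deg P^\nu\geq3$, and $\fF$ contains a cubic monomial in the block. The other three identities then give an index $a$ in the block with $q_a^j\in\fF$ for all $j$.

Quadratic forms act on polynomials as the Lie algebra of the linear symplectic group, which is connected. The forms of degree $j$ in $(q^\nu,p^\nu)$ that lie in $\fL$ therefore make up a space invariant under this group. The group is transitive on nonzero linear forms, so this space contains the $j$-th power of every linear form. These powers span all forms of degree $j$.
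\end{proof}

We also need the Bonnard--Lobry theorem; see \cite[Ch.~4]{jurdjevic}. Let $F,G_1,\ldots,G_m$ be smooth vector fields on a connected manifold $\cM$ that are bracket generating everywhere. Suppose $F$ is complete and its recurrent points are dense. Then $\dot z=F(z)+\sum_iu_iG_i(z)$ can be steered within $\cM$ between any two points by piecewise constant inputs in $\cU$. The controlled fields need not be complete. They become so when all the fields are multiplied by a suitable positive function, which changes neither the oriented orbits nor the bracket condition.

\begin{theorem}\label{thm:mech}
Consider the plant \eqref{eq:mech} under Assumptions~\ref{as:energy} and~\ref{as:act}, with any symmetric input box $\cU$, however small. If $P$ has a harmonic mode, then $\kappa=1$ and the threshold is $1/2$. Otherwise $\kappa=\infty$ and the threshold is $0$.
\end{theorem}
\begin{proof}
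Let $c=\min_{\partial\cC}H$ and $O=\{x\in\cC:H(x)<c\}$. This set is open, bounded, and invariant under the uncontrolled flow in both time directions. By Sard's theorem, $H$ has a regular value $c'$ with $\max_{\cX_0}H<c'<c$. Let $Q=\{x\in\cC:H(x)\leq c'\}$. Then $Q^k$ is compact and satisfies (R1) and (R2).

Suppose first that there is no harmonic mode. Fix $k$ and $z\in Q^k$. Use the blocks of Lemma~\ref{lem:lie}, and write $z_i^\nu$ for the part of $z_i$ in block $\nu$. Let $E$ be the linear space of tuples $y$ with $y_i^\nu=y_j^\nu$ whenever $z_i^\nu=z_j^\nu$. The tuples in $E\cap O^k$ that have no further coincidences of this kind form an open subset of $E$. Let $\cM$ be its connected component containing $z$.

Each block evolves according to its own state and the input. Hence the $k$-fold copies of the drift and of the input fields are tangent to $E$. By uniqueness of solutions, the uncontrolled flow preserves $\cM$. In the coordinates given by the distinct block states, this flow is a product of Hamiltonian flows and preserves volume. Since $\cM$ is bounded, its recurrent points are dense by Poincar\'e's theorem.

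The Lie algebra of these fields contains the $k$-fold copy of the Hamiltonian field of every element of $\fL$. The gradient of a polynomial can be prescribed arbitrarily at finitely many distinct points. Lemma~\ref{lem:lie} therefore shows that the fields are bracket generating on $\cM$. By the Bonnard--Lobry theorem, $z$ can be steered to any point of $\cM$ without leaving $O^k$.

The flow of $-\nabla H$ also acts on each block separately. Applied to all entries of $z$ for a short time, it stays in $\cM$. Since $c'$ is a regular value, it ends at a tuple whose entries all have $H<c'$. Thus $\cM$ meets $\inte Q^k$, and (R3) holds. As $k$ was arbitrary, $\kappa=\infty$.

Now suppose there is a harmonic mode. For $k=1$ the argument above still applies with a single block, because the linear functions in $\fL$ already give the bracket condition. So $\kappa\geq1$. Choose $\lambda$ with $\lambda^2=-\omega$ and $\operatorname{Re}\lambda\geq0$. Then $\ell(q,p)=\xi\cdot p+\lambda\,\xi\cdot q$ satisfies Proposition~\ref{prop:upper}(a), and $\kappa\leq1$.
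\end{proof}

\begin{corollary}\label{cor:generic}
Fix $d$, $\cC$, $\cX_0$, a single actuator $b_1\neq0$, and any symmetric interval $\cU$ of positive length. Let $\Omega\subset\R^d$ be a closed ball containing the $q$-projection of $\cC$, and let $\mathcal{P}$ be the open set of potentials in $C^2(\Omega)$ that satisfy Assumption~\ref{as:energy}. For each $\rho>0$, the potentials with threshold below $\rho$ are open and dense in $\mathcal{P}$. Hence the threshold is $0$ on a dense $G_\delta$ subset of $\mathcal{P}$.
\end{corollary}
\begin{proof}
Openness follows from Lemma~\ref{lem:basic}(a). For density, rotate the coordinates so that $b_1$ lies along the first axis. Approximate the given potential in $C^2(\Omega)$ by a polynomial $P_0$, and fix an integer $D>\max(2,\deg P_0)$. For small $\epsilon>0$, let $P=P_0+\epsilon R$, where
\[
R=q_1^Dq_2+\cdots+q_{d-1}^Dq_d+q_d^{D+1}.
\]
If $q_a\in\fL$ and $a<d$, then $p_a\in\fL$, so $\fL$ contains $\partial^DH/\partial q_a^D=\epsilon D!\,q_{a+1}$. Since $q_1\in\fL$, Assumption~\ref{as:act} holds.

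A harmonic mode would require $\xi\cdot\nabla R=0$. The coefficient of $q_a^{D-1}q_{a+1}$ gives $\xi_a=0$ for $a<d$, and then $\partial R/\partial q_d\neq0$ gives $\xi=0$. So there is none, and $\kappa=\infty$ by Theorem~\ref{thm:mech}. The last claim follows from Baire's theorem.
\end{proof}

\section{Case Studies}\label{sec:cases}

The first two scenarios concern the oscillator
\[
\ddot q=\gamma\dot q-q-\alpha q^3+u,\qquad|u|\leq\bar u,
\]
with $0\leq\alpha\leq1$, $\gamma\geq0$, and $\bar u>0$. The sets $\cX_0$ and $\cC$ are the centered discs of radius $1$ and $2$ in the $(q,\dot q)$ plane. The energy is at most $3/4$ on $\cX_0$ and at least $2$ on $\partial\cC$, so Assumption~\ref{as:energy} holds. For $\gamma>0$ the origin is exponentially unstable.

\emph{\underline{Scenario I: The spring is linear.}} Let $\alpha=0$. Proposition~\ref{prop:upper}(a) gives $\kappa\leq1$. Equality holds for small $\gamma$, by Theorem~\ref{thm:mech} and Lemma~\ref{lem:basic}(a). If $N\geq M$, no design is safe with a positive margin, whatever the guard, the epoch length, and the actuator strength.

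\emph{\underline{Scenario II: The spring is nonlinear.}} Let $\alpha>0$, however small, and fix $k$. By Theorem~\ref{thm:mech}, Lemma~\ref{lem:basic}(a), and Proposition~\ref{prop:upper}(b), we have $k\leq\kappa<\infty$ for all sufficiently small $\gamma>0$. For example, take $k=100$, $N=99$, and $M=1$. With short epochs, Algorithm~\ref{alg} protects this unstable plant although the adversary may write 99 of every 100 messages. The honest messages are needed, because every open-loop input expands area at rate $\gamma$.

The guard is needed too. With zero input the energy is nondecreasing and has no local maximum, so Lemma~\ref{lem:basic}(b) verifies the hypothesis of Theorem~\ref{thm:direct}. Direct designs therefore require $\rho>1/2$ in the short-epoch limit.

\emph{\underline{Scenario III: The threshold is $1/n$.}} Let $n\geq2$ and
\[
\dot x=\Big(I+\sum_iu_iS_i\Big)x,
\]
where the $S_i$ form a basis of the traceless symmetric $n\times n$ matrices. Choose $\cU$ so large that $\sum_iu_iS_i$ can equal $2(n\xi\xi^\top-I)$ for every unit vector $\xi$. Let $\cX_0=B_1(0)$ and $\cC=B_2(0)$.

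Any $n-1$ states are orthogonal to some unit vector $\xi$, and under the corresponding input each obeys $\dot x=-x$. Hence $\cX_0^{n-1}$ is a return set. On the other hand, $|\det(z_1,\ldots,z_n)|$ is multiplied by $e^{nt}$ under every input and has no local maximum. By Lemma~\ref{lem:basic}(b), $\kappa=n-1$. This plant can therefore be protected if and only if $\rho>1/n$.

\section{Conclusion}\label{sec:conclusion}

We determined the controller availability that robust safety requires when only a deterministic, sensorless guard is permanently trusted. The threshold is $1/(\kappa+1)$, where $\kappa$ is a property of the attack-free plant. An honest majority is necessary for linear plants that are not asymptotically stable, and for direct designs with short epochs whenever the plant needs control. For the frictionless mechanical plants of Theorem~\ref{thm:mech}, it is necessary only in the presence of a decoupled harmonic mode. Otherwise any positive availability suffices.

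The margins and epoch lengths that come from Theorem~\ref{thm:mech} rest on recurrence and compactness, and may be very small when $\rho$ is small. We have not estimated them. Disturbances of a prescribed size, positive damage budgets, and randomized designs are also outside our results.

\end{document}
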